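# How Much Must Be Shared to Improve Precision in Estimating Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment improves on the difference in means by pooling information between the treatment and control groups. We determine how much has to be pooled. Two groups of $n$ subjects with $p=o(n)$ random covariates may exchange $B$ bits, in any number of rounds, before each reports an estimate of its mean response. Neither response need be linear. With $B=0$, the difference in means is minimax at every sample size. As $B\to\infty$, the minimax loss relative to fully pooled regression, on the scale of $n$ times mean squared error, is
$$\left[\frac{2^{B/p}+1}{s}+\frac{2^{B/p}-1}{\delta+2\sigma^2p/n}\right]^{-1}+o(1).$$
Here $s$ and $\delta$ bound the squared lengths of the sum and difference of the two slope vectors, and $\sigma^2$ is the residual scale. The formula holds when the covariance of the covariates is known, and also when it is unknown and $B\gg p^2/n$. One simultaneous exchange attains it. Known covariance or not, the full gain is available if and only if $B\gg p\delta+p^2/n$. The lower bound rests on a sharp inequality for the interactive computation of a bilinear form in correlated Gaussian vectors.

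## 1 Introduction

A randomized trial with treated response $T$ and control response $C$ is usually summarized by its average treatment effect (ATE), $\tau=E[T]-E[C]$. Pitkin et al. (2013) studied its estimation when the covariates are random, their mean is unknown, and linear regression is only an approximation. They fit one regression in each group. Evaluating each fit at its own group's covariate mean returns the difference in means. Evaluating both at the pooled mean gives an asymptotic variance that is never larger. They concluded that covariates are useful only if the groups share information.

That conclusion rests on a comparison of two estimators. It leaves open whether some other estimator could do without sharing and, if not, how much sharing is needed. The question has a practical form when the two groups' records are held by different parties.

Two lines of earlier work are relevant. The theory of regression adjustment describes the attainable precision when all data are in one place. The theory of distributed estimation describes the cost of keeping data apart, but to our knowledge has not treated the gain from adjustment. That gain changes only the constant in a variance of order $1/n$, so a bound on rates cannot detect it.

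We find the exact trade-off between shared information and precision. The conclusion of Pitkin et al. becomes a finite-sample theorem. Beyond it, the amount to be shared is governed by the heterogeneity of the treatment effect. Heterogeneous effects require a number of bits proportional to $p$ for any fixed fraction of the gain. A constant effect requires only order $p^2/n$. Sections 2 and 3 review earlier work, Section 4 states the results, and Section 6 contains the proofs.

## 2 Pooled data

Take independent samples of size $n$ from the laws of $(X,T)$ and $(X,C)$. The covariate $X\in\mathbb R^p$ has the same law in both, with mean $\mu$ and nonsingular covariance $\Sigma$. Population least squares gives
$$T=\theta_T+\beta_T'(X-\mu)+e_T,\qquad C=\theta_C+\beta_C'(X-\mu)+e_C,$$
so that $\tau=\theta_T-\theta_C$. The residuals have mean zero and are uncorrelated with $X$. They contain both noise and nonlinearity.

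Write $\beta_\pm=\beta_T\pm\beta_C$ and $|\beta|_\Sigma^2=\beta'\Sigma\beta$. After multiplication by $n$, the asymptotic variance of the pooled regression estimator and the variance of $\hat\tau_{\rm diff}=\bar T-\bar C$ are
$$v_{\rm reg}=Ee_T^2+Ee_C^2+\tfrac12|\beta_-|_\Sigma^2,\qquad v_{\rm diff}=v_{\rm reg}+\tfrac12|\beta_+|_\Sigma^2. \tag{1}$$

This is the comparison in Pitkin et al. (2013); see also Yang and Tsiatis (2001) and Tsiatis et al. (2008). Lin (2013), answering Freedman (2008), proved its finite-population counterpart. Later work allows many covariates (Wager et al., 2016; Lei and Ding, 2021), gives nonasymptotic lower bounds (Mou et al., 2022), and compares second-order terms (Kelley and Wager, 2026). In all of it, one analyst sees both groups.

## 3 Separated data

Zhang et al. (2013) established minimax rates under communication constraints. Federated estimators of treatment effects, such as those of Xiong et al. (2023), combine summaries from sites that each contain treated and control subjects. Here the separation runs between the groups themselves.

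The closest sharp result is that of Hadar et al. (2019). They found the exact constant for estimating a correlation from two separately held samples, allowing interaction. Tan and Han (2026) study sparse covariance estimation with a similar split. For inner products, Chakrabarti and Regev (2012) proved a linear communication lower bound with an unspecified constant. Ordentlich and Polyanskiy (2024) found the distortion of separately quantized products of independent Gaussian matrices. Kaspi (1985) and Ma and Ishwar (2011) express interactive rates as optimizations over auxiliary random variables.

Our problem involves interaction, correlated inputs, and a target that is bilinear in the two parties' data. We solve it in closed form using three borrowed ideas:

- coding with side information (Wyner and Ziv, 1976), in the sampling form of Braverman and Rao (2014);
- the conditioning pattern used by Kaspi and by Braverman and Rao to split information across coordinates;
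- the rotation method for proving that an extremizer is Gaussian (Lieb, 1990; Geng and Nair, 2014).

## 4 Random X with separated groups

A *$B$-bit protocol* lets the groups exchange at most $B$ bits in total. They may use public and private random numbers. The transcript so far and the public random numbers determine who speaks next, and each bit may depend on all of the speaker's data.

Afterwards each group reports a real number computed from what it knows, and the estimate is
$$\hat\tau=\hat\theta_T-\hat\theta_C.$$
The reports are free of charge and need not be unbiased. Since one report may be zero, this includes every estimator that one group, or an observer of the transcript, could compute.

Fix $s>0$, $\sigma>0$ and $\Gamma\ge3$. Let $\delta\ge0$ be bounded; it may depend on $n$. With $W=\Sigma^{-1/2}(X-\mu)$, let $\mathcal P$ contain the populations satisfying the following conditions.

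1. *Slopes.* $|\beta_+|_\Sigma^2\le s$ and $|\beta_-|_\Sigma^2\le\delta$.
2. *Covariates.* $E\exp(z'W)\le\exp(\Gamma|z|^2/2)$ for all $z$.
3. *Residuals.* $E[|W|^2e^2]\le\sigma^2p$ and $Ee^4\le\Gamma\sigma^4$ for $e=e_T,e_C$.

The means $\mu,\theta_T,\theta_C$ are unknown and unrestricted. We consider both known and unknown $\Sigma$. A constant treatment effect implies $\beta_-=0$. The quantity of interest is the minimax loss of precision,
$$\mathcal E(B)=\inf_{B\text{-bit protocols}}\ \sup_{P\in\mathcal P}\ \big\{nE_P(\hat\tau-\tau)^2-v_{\rm reg}(P)\big\}.$$
By (1), the difference in means has worst-case loss $s/2$. Put
$$d=\delta+\frac{2\sigma^2p}{n},\qquad \Psi(r)=\left[\frac{2^r+1}{s}+\frac{2^r-1}{d}\right]^{-1}. \tag{2}$$

### 4.1 ATE estimation

Choose a rate $r>0$ and define $t>0$ by $1+2/t^2=2^r$. Let $S_T=S_C=\Sigma$ if $\Sigma$ is known. Otherwise let them be the two sample covariance matrices.

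The groups first exchange noisy covariate means,
$$z_T\sim N(\bar X_T,\,t^2S_T/n),\qquad z_C\sim N(\bar X_C,\,t^2S_C/n).$$
Each recipient already knows a nearby point, its own mean. The appendix shows that each message therefore needs only about $pr/2$ bits.

Each group then splits its sample in half. Let $\bar X_{T,i}$ and $\hat\beta_{T,i}$ be the covariate mean and least squares slope in treated half $i$. The treated group reports
$$\hat\theta_T=\bar T+\frac12\sum_{i=1}^2\hat\beta_{T,3-i}'\big\{c_1(z_T-\bar X_T)+c_2(z_C-\bar X_{T,i})\big\}. \tag{3}$$
The control group does the same with $T$ and $C$ interchanged. The constants are
$$c_1=\frac{w_2-w_1}{2},\qquad c_2=\frac{w_1+w_2}{2},\qquad (w_0,w_1,w_2)\propto\Big(\frac{t^2}{s},\frac1s,\frac1d\Big),\qquad w_0+w_1+w_2=1.$$

As $r\to0$, this becomes the difference in means. As $r\to\infty$, it becomes a cross-fitted version of the pooled regression estimator. Cross-fitting, as in Wager et al. (2016), removes the bias that nonlinearity causes when $p$ is large. No slopes are exchanged.

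### 4.2 Relative performance of ATE estimators

The first result holds at every sample size.

**Theorem 4.1.** *For all $n$, $p$ and $\delta\ge0$, and whether or not $\Sigma$ is known, $\mathcal E(0)=s/2$.*

Without sharing, then, no part of the gain can be guaranteed, even with one covariate and a constant effect. The main result gives the rest of the curve.

**Theorem 4.2.** *Let $n\to\infty$, $p/n\to0$ and $B\to\infty$. Then*
$$\mathcal E(B)\ge\Psi(B/p)-o(1).$$
*If $\Sigma$ is known, or if it is unknown and $p^2/n=o(B)$, then*
$$\mathcal E(B)=\Psi(B/p)+o(1).$$
*The bound is attained by (3), followed by a truncation that uses $o(B)$ further bits.*

**Corollary 4.3.** *Under the same limits, whether or not $\Sigma$ is known,*
$$\mathcal E(B)\to0\quad\text{if and only if}\quad\frac{B}{p\delta+p^2/n}\to\infty.$$
*If this ratio tends to zero, then $\mathcal E(B)\to s/2$.*

Suppose that $\delta=0$ and $p=O(\sqrt n)$. Then zero bits guarantee none of the gain, while any diverging number of bits gives all of it. Above $p=\sqrt n$, sampling error in the slopes acts like real heterogeneity, and the requirement grows as $p^2/n$.

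### 4.3 Why further exchange does not help

Pooled regression subtracts $\frac12(\hat\beta_T+\hat\beta_C)'(\bar X_T-\bar X_C)$ from the difference in means. Abbreviate the slopes by $a,b$ and the means by $x,y$. Then
$$(a+b)'(x-y)=a'x-b'y+(b'x-a'y).$$
Each of the first two terms is known to one group. The whole cost of sharing lies in the last term.

**Theorem 4.4.** *Let $a+b$, $a-b$, $x+y$, $x-y$ be independent centered normal vectors in $\mathbb R^p$, with nonsingular covariances $A_+I$, $A_-I$, $Q_+I$, $Q_-I$. Put*
$$N_0=\Big(\frac1{A_-}+\frac1{A_+}\Big)\Big(\frac1{Q_-}+\frac1{Q_+}\Big),\qquad \kappa=\Big(\frac1{A_-}-\frac1{A_+}\Big)\Big(\frac1{Q_-}-\frac1{Q_+}\Big).$$
*One party holds $(a,x)$ and the other holds $(b,y)$. If they report $F$ and $G$ after any $B$-bit protocol, then*
$$E\{(a+b)'(x-y)-F-G\}^2\ \ge\ \frac{2p}{N_0\,2^{B/p}-\kappa}.$$

This holds for every $p$ and $B$. The proof shows that the squared distance from a bilinear form to the additive functions splits across coordinates under the same conditioning as information does. The rotation method then reduces the problem to Gaussian posteriors.

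### 4.4 Alternative conditions

*Mean of $X$ known.* Each group can then evaluate its regression at $\mu$, and nothing needs to be exchanged (Pitkin et al., 2013, Section 4.5.1). The cost found here is due to the unknown mean.

*Mean of $X$ bounded.* Theorem 4.2 does not depend on extreme means. Its lower bound uses only linear Gaussian populations with $\Sigma=I$ and $|\mu|^2\le2p$.

### 4.5 Illustration

The table evaluates $1-2\Psi(B/p)/s$, the limiting fraction of the gain that is retained.

| Total bits per covariate | $s/d=1$ | $s/d=10$ | $s/d=100$ |
|---|---|---|---|
| 1/4 | 0.16 | 0.51 | 0.91 |
| 1 | 0.50 | 0.85 | 0.98 |
| 2 | 0.75 | 0.94 | 0.99 |
| 4 | 0.94 | 0.99 | 1.00 |

The first column corresponds to orthogonal slopes. There, each additional bit per covariate halves the loss.

## 5 Conclusion

Covariate adjustment with an unknown covariate mean requires the groups to share information, and formula (2) gives the precision available for each amount shared. An exchange of noisy means is asymptotically as good as any longer conversation.

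The results concern equal group sizes. For unknown $\Sigma$ and $B$ of order $p^2/n$, we have located the threshold but not the exact constant. The attaining procedure uses the class parameters $s$ and $d$, and we do not claim that its coding step is computationally efficient.

## 6 Technical appendix

Logarithms are natural unless a base is shown. Call a function *additive* if it equals $F(u)+G(v)$ almost everywhere. By Fubini's theorem, $R$ is additive exactly when
$$R(u,v)-R(u,\tilde v)-R(\tilde u,v)+R(\tilde u,\tilde v)=0\quad\text{almost everywhere}. \tag{4}$$

The *Gaussian model* has $X\sim N(\mu,I)$ and independent $N(0,\sigma^2)$ residuals. It satisfies conditions 2 and 3. Any other known $\Sigma$ reduces to $I$ by a linear change of coordinates.

### Proof of Theorem 4.1

The difference in means gives $\mathcal E(0)\le s/2$.

For the converse, use the Gaussian model in which only the first covariate has nonzero mean or slope. Write $\mu$ for that mean and $\beta\in[-R,R]$ for the slope common to both groups, where $4R^2=s$. Here $v_{\rm reg}=2\sigma^2$.

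Take an estimator with bounded risk. Averaging over its random numbers preserves (4) and does not increase risk, so assume it is nonrandomized. Its risk is
$$\operatorname{Var}\hat\theta_T+\operatorname{Var}\hat\theta_C+\text{bias}^2,$$
and each term is bounded.

Let $g(\theta,\mu,\beta)=E\hat\theta_T$ when $\theta_T=\theta$. The variables $\sum e_i/\sigma$, $\sum(X_{i1}-\mu)$ and $\sum(X_{i1}-\mu)e_i/\sigma$ are orthogonal, each with variance $n$. Differentiating the likelihood shows that their covariances with $\hat\theta_T$ are $\sigma g_\theta$, $g_\mu+\beta g_\theta$ and $\sigma g_\beta$. Bessel's inequality gives
$$n\operatorname{Var}\hat\theta_T\ge\sigma^2g_\theta^2+(g_\mu+\beta g_\theta)^2+\sigma^2g_\beta^2. \tag{5}$$

Average over $(\theta,\mu)\in[-\Lambda,\Lambda]^2$. Bounded bias implies that the average of $g_\theta$ is $1+O(1/\Lambda)$. By (5), $g_\beta$ is bounded, so the averages of $g_\mu$ at $\beta=R$ and $\beta=-R$ differ by $O(1/\Lambda)$. The two averages of $g_\mu+\beta g_\theta$ therefore differ by $2R+O(1/\Lambda)$.

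By Jensen's inequality, the right side of (5), averaged also over $\beta=\pm R$, is at least $\sigma^2+R^2-O(1/\Lambda)$. The same holds for the control group. Letting $\Lambda\to\infty$ gives $\mathcal E(0)\ge2R^2=s/2$. ∎

### Proof of Theorem 4.4

Write $u_j=(a_j,x_j)'$, $v_j=(b_j,y_j)'$ and
$$\omega(u,v)=b'x-a'y=\sum_ju_j'Jv_j,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Absorbing $a'x$ and $b'y$ into the reports, we may take $\omega$ as the target. The joint density $\rho_0$ of $(u,v)$ has the form
$$f(u)\,g(v)\exp\Big(\sum_ju_j'Kv_j\Big), \tag{6}$$
where $K$ is diagonal and $\det K=\kappa$.

Fix $L>0$. Let $\mathcal K_p$ consist of the positive densities $\rho$ of the form (6), with this $K$ and finite second moments, for which $\log\rho(w)+L|w|^2/2$ is convex in $w=(u,v)$. With $h$ denoting differential entropy, define
$$D(\rho)=\inf_{F,G\text{ measurable}}E_\rho\{\omega-F(u)-G(v)\}^2,$$
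$$H(\rho)=h(u\mid v)+h(v\mid u)-2p\log(2\pi e).$$

The function $\varphi(z)=2/(e^z-\kappa)$ is decreasing and convex on $\{e^z>|\kappa|\}$. For $\lambda>0$, let $m_\lambda$ be the infimum of $\varphi(z)+\lambda z$ on that set. Steps 1 to 4 prove
$$D(\rho)-\lambda H(\rho)\ge p\,m_\lambda\qquad(\rho\in\mathcal K_p). \tag{7}$$

**Step 1: regularity.** The convexity condition passes to conditional densities. It also passes to marginals, because integrals of log-convex functions are log-convex.

At every $w_0$ the condition supplies a vector $\zeta$ with
$$\rho(w)\ge\rho(w_0)\exp\{\zeta'(w-w_0)-L|w-w_0|^2/2\}.$$
Integrating bounds $\rho(w_0)$ by a constant depending only on $L$ and the dimension. The same is true of the marginals. It also follows that $|\log\rho|$ grows at most quadratically. In particular, all entropies used below are finite.

Take a sequence $\rho_l\in\mathcal K_p$ with bounded second moments. The convex functions $\log\rho_l+L|w|^2/2$ are locally uniformly bounded above. By tightness, their maxima on some fixed ball are bounded below. A subsequence therefore converges locally uniformly. The limiting density $\rho$ lies in $\mathcal K_p$, and convergence also holds in $L^1$.

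Along this subsequence the joint and marginal entropies converge. Indeed, the densities $q$ involved are uniformly bounded, so $q|\log q|$ is at most a constant times $(1+|w|)q+e^{-|w|/2}$. The second-moment bound then controls the tails.

Moreover, $D(\rho)\le\liminf D(\rho_l)$. To see this, suppose the limit inferior is finite and take nearly optimal residuals $R_l=\omega-F_l-G_l$. Along a subsequence attaining it, they are bounded in $L^2_{\rm loc}$ and have a weak limit $R$. Identity (4) for $\omega-R_l$ passes to the limit, so $\omega-R$ is additive. On every box,
$$\int_{\rm box}R^2\rho\le\liminf_l\int R_l^2\rho_l.$$
Letting the box grow proves the claim. This semicontinuity also makes the conditional quantities below measurable.

**Step 2: splitting.** Divide the indices into two blocks, and in this step write $u=(u_1,u_2)$, $v=(v_1,v_2)$ and $\omega=\omega_1+\omega_2$ accordingly. Let $\rho^1$ be the law of $(u_1,v_1)$ given $u_2$, and let $\rho^2$ be the law of $(u_2,v_2)$ given $v_1$. Almost surely, each belongs to the class $\mathcal K$ of its dimension. We claim that
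$$H(\rho)=EH(\rho^1)+EH(\rho^2),\qquad D(\rho)\ge ED(\rho^1)+ED(\rho^2). \tag{8}$$

By (6), $u_1$ and $v_2$ are independent given $(u_2,v_1)$. The chain rule therefore gives
$$h(u\mid v)=h(u_1\mid v_1,u_2)+h(u_2\mid v_2,v_1),$$
$$h(v\mid u)=h(v_1\mid u_1,u_2)+h(v_2\mid u_2,v_1).$$
This proves the first claim.

For the second, write a square-integrable residual as $R_1+R_2$, where $R_1=\omega_1-F(u)$ and $R_2=\omega_2-G(v)$. These are independent given $(u_2,v_1)$, so
$$E(R_1+R_2)^2\ge E\operatorname{Var}(R_1\mid u_2,v_1)+E\operatorname{Var}(R_2\mid u_2,v_1).$$
For fixed $u_2$, the variable $R_1-E(R_1\mid u_2,v_1)$ is $\omega_1$ minus an additive function of $(u_1,v_1)$. The first term is thus at least $ED(\rho^1)$. The second term is treated in the same way.

**Step 3: the Gaussian case with $p=1$.** Let $\rho$ be Gaussian of the form (6), with diagonal precision blocks $P_u,P_v$. Put $N=(\det P_u\det P_v)^{1/2}$, so that $H(\rho)=-\log N$. We show that $N>|\kappa|$ and
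$$D(\rho)\ge\frac{2}{N-\kappa}. \tag{9}$$

Change coordinates separately in $u$ and $v$ so that both blocks become $I$ and $K$ becomes $\operatorname{diag}(k_1,k_2)$, with $0\le k_i<1$. Let $M$ be the transformed $J$, and put $k=k_1k_2$. Since $\det(J+zK)=1+\kappa z^2$,
$$\det\{M+z\operatorname{diag}(k_1,k_2)\}=\pm(1+\kappa z^2)/N. \tag{10}$$
Hence $k=|\kappa|/N<1$ and $M_{11}k_2+M_{22}k_1=0$.

For a $2\times2$ matrix $Y$, define the test function
$$\chi=\rho^{-1}\sum_{i,j}Y_{ij}\,\partial_{u_i}\partial_{v_j}\rho,$$
where $i,j$ index the two scalar coordinates. Integration by parts, with a smooth cutoff, shows that $\chi$ is orthogonal to every additive function in $L^2(\rho)$. Integration by parts and the Gaussian fourth-moment formula also give
$$E\chi\omega=\sum Y_{ij}M_{ij},\qquad E\chi^2=\sum Y_{ij}^2+\sum k_ik_jY_{ij}Y_{ji}.$$
Apply Cauchy–Schwarz and maximize over $Y$:
$$D(\rho)\ge\frac{M_{11}^2}{1+k_1^2}+\frac{M_{22}^2}{1+k_2^2}+\frac{(M_{12}+M_{21})^2}{2(1+k)}+\frac{(M_{12}-M_{21})^2}{2(1-k)}. \tag{11}$$

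If $\kappa>0$, then (10) gives $\det M=1/N$ and $M_{11}M_{22}\le0$. Thus $-M_{12}M_{21}\ge1/N$. The last term of (11) is at least $2/\{N(1-k)\}$, which is (9).

If $\kappa<0$, write $M_{11}=\alpha k_1$ and $M_{22}=-\alpha k_2$. Now (10) gives $\alpha^2k+M_{12}M_{21}=1/N$. For $k\le1$,
$$\frac{k_1^2}{1+k_1^2}+\frac{k_2^2}{1+k_2^2}\ge\frac{2k}{1+k}.$$
The first three terms of (11) therefore sum to at least $2/\{N(1+k)\}$, which is again (9).

The case $\kappa=0$ follows because the maximum over $Y$ is continuous in $K$.

**Step 4: the extremizer is Gaussian.** Let $V(\rho)$ be the trace of the covariance of $\rho$. For $\varepsilon>0$, minimize
$$\Phi=D-\lambda H+\varepsilon V$$
over $\mathcal K_1$. There is nothing to prove if $\Phi\equiv\infty$. Both the class and $\Phi$ are invariant under translation. Since $D\ge0$ and $H\le2\log V+O(1)$, a centered minimizing sequence has bounded second moments. Step 1 and Fatou's lemma give a centered minimizer $\rho_*$.

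Draw $(u,v)$ and $(\tilde u,\tilde v)$ independently from $\rho_*$. For an angle $\vartheta$, put
$$u_1=u\cos\vartheta+\tilde u\sin\vartheta,\qquad u_2=-u\sin\vartheta+\tilde u\cos\vartheta,$$
and define $v_1,v_2$ in the same way. This rotation preserves $\omega$, the form (6), and the convexity condition. The resulting law in $\mathcal K_2$ has
$$H=2H(\rho_*),\qquad V=2V(\rho_*),\qquad D\le2D(\rho_*).$$
The last inequality follows by adding independent centered residuals.

By (8) and the law of total variance,
$$2\Phi(\rho_*)\ge E\Phi(\rho^1)+E\Phi(\rho^2)+\varepsilon E|E(u_1\mid u_2)|^2+\varepsilon E|E(v_2\mid v_1)|^2.$$
Minimality forces $E(u_1\mid u_2)=0$ and $E(v_2\mid v_1)=0$ for every $\vartheta$.

If $\psi$ is the characteristic function of $u$, the first identity says
$$\cos\vartheta\,(\nabla\psi)(-z\sin\vartheta)\,\psi(z\cos\vartheta)+\sin\vartheta\,\psi(-z\sin\vartheta)\,(\nabla\psi)(z\cos\vartheta)=0.$$
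Divide by $\sin\vartheta$ and let $\vartheta\to0$. This gives $\nabla\psi(z)=-\operatorname{Cov}(u)z\,\psi(z)$, so $u$ is Gaussian. Likewise $v$ is Gaussian.

Let $\tilde\rho$ be the centered Gaussian density with the covariance of $\rho_*$. It has the same two marginals. Now $\log\rho_*$ is additive plus bilinear, with at most quadratic growth, and $\log\tilde\rho$ is quadratic. Hence
$$\int(\rho_*-\tilde\rho)(\log\rho_*-\log\tilde\rho)=0,$$
and $\rho_*=\tilde\rho$.

Step 3 now gives $\min\Phi\ge m_\lambda$. Letting $\varepsilon\downarrow0$ proves (7) for $p=1$. Induction using (8) proves it for all $p$. The bound does not depend on $L$.

**Step 5: protocols.** Condition on all random numbers, making the protocol deterministic. Each value of the transcript $\Pi$ corresponds to a rectangle $\mathcal A\times\mathcal B$ of inputs. If it has positive probability, its conditional density $\rho_\Pi$ is proportional to $1_{\mathcal A}(u)1_{\mathcal B}(v)\rho_0$. We claim that
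$$E\{(\omega-F-G)^2\mid\Pi\}\ge p\,m_\lambda+\lambda H(\rho_\Pi). \tag{12}$$

First suppose that $F$ and $G$ are bounded, and set them to zero outside $\mathcal A$ and $\mathcal B$. Convolve each indicator with a Gaussian kernel. The resulting normalized density lies in $\mathcal K_p$ for some $L$, so (7) applies. As the bandwidth tends to zero, these densities converge almost everywhere and are dominated by a multiple of $\rho_0$. Their risks and entropies converge, proving (12).

For general $F$ and $G$, restrict to the subrectangle where both are bounded by $l$ in absolute value, and let $l\to\infty$. Monotone convergence handles the risk, and the same domination handles the entropies.

Given $v$ and the preceding transcript, a bit has positive entropy only if the first party sends it. The symmetric statement holds given $u$. Thus
$$I(u;\Pi\mid v)+I(v;\Pi\mid u)\le B\log2.$$
Since $H(\rho_0)=-p\log N_0$, we obtain $EH(\rho_\Pi)\ge-pz_0$, where $z_0=\log N_0+(B/p)\log2$.

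Choose $\lambda=-\varphi'(z_0)$. By convexity, $m_\lambda=\varphi(z_0)+\lambda z_0$. Averaging (12) gives the lower bound $p\varphi(z_0)$. ∎

### Proof of Theorem 4.2

Two preliminary facts serve both halves of the proof. First, differentiation and $ze^z\le(1+z)(e^z-1)$ give
$$|r\Psi'(r)|\le(1+r\log2)\Psi(r)\le s.$$
Consequently,
$$|\Psi(r)-\Psi(\tilde r)|\le s\,|\log(r/\tilde r)|. \tag{13}$$

Second, estimators can be truncated with few bits. Put $Z=\sqrt n(\hat\tau_{\rm diff}-\tau)$. Its fourth moment is uniformly bounded over $\mathcal P$.

**Lemma 6.1.** *Let $m$ be a positive integer. Any protocol can be extended by $\lceil\log_2(8m^2)\rceil$ bits to give an estimator whose error, multiplied by $\sqrt n$, is $Z-U$. Here $U$ is known to the control group, $|U|\le m$, and*
$$|Z-U|\le\sqrt n|\hat\tau-\tau|+(1+Z^2)/m.$$

*Proof.* Put $F=\sqrt n(\bar T-\hat\theta_T)$ and $G=\sqrt n(\bar C-\hat\theta_C)$, so that $\sqrt n(\hat\tau-\tau)=Z-(F-G)$. The treated group rounds $F$ to the nearest multiple $\tilde F$ of $1/m$ and sends it modulo $8m$. The control group finds the representative of $R=\tilde F-G$ in $[-4m,4m)$ and clips it to $[-m,m]$, obtaining $U$. The new reports are $\bar T$ and $\bar C+U/\sqrt n$.

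Let $Z_m$ be $Z$ clipped to $[-m,m]$. If $|R|<4m$, then $|Z_m-U|\le|Z-R|$. Otherwise $|Z_m-U|\le2m\le|Z_m-R|$. In both cases,
$$|Z-U|\le|Z-R|+2(|Z|-m)_+.$$
Finally, $(|Z|-m)_+\le Z^2/(4m)$. ∎

**Lower bound.** We have $\mathcal E(B)\ge0$, because the difference in means is minimax in the Gaussian model with zero slopes. If $p$ stays bounded, then $\Psi(B/p)\to0$. By passing to subsequences, we may therefore assume $p\to\infty$.

Take protocols whose worst-case losses $\mathcal L_n$ are bounded, and apply Lemma 6.1 with fixed $m$. Fix $0<\varepsilon<1$. In the Gaussian model, use the independent priors
$$\beta_+\sim N\Big(0,\frac{(1-\varepsilon)s}{p}I\Big),\quad \beta_-\sim N\Big(0,\frac{(1-\varepsilon)\delta}{p}I\Big),\quad \mu\sim N(0,I),\quad \theta_T,\theta_C\sim N(0,\Lambda^2).$$
With probability tending to one, the slope conditions hold and $|\mu|^2\le2p$. Since $|U|\le m$ and $EZ^4$ is bounded under the prior, the complementary event contributes $o(1)$ to the risk. Uniformly in $\Lambda$,
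$$E(Z-U)^2\le2\sigma^2+\tfrac12(1-\varepsilon)\delta+\mathcal L_n+O(1/m)+o(1). \tag{14}$$

We now reduce the data to the setting of Theorem 4.4. The covariates, centered responses and $Z$ do not involve $\theta_T,\theta_C$. Replacing $\bar T,\bar C$ by fresh independent $N(0,\Lambda^2)$ variables changes their joint law with these quantities by an amount that vanishes in total variation as $\Lambda\to\infty$. The change in risk also vanishes, because $U$ is bounded. We may thus treat the two response means as private random numbers.

Next condition on the two centered design matrices, which are independent of the parameters and covariate means. With probability tending to one, both Gram matrices are nonsingular and at most $nI/(1-\varepsilon)$. On this event, each least squares slope can be generated by adding independent Gaussian noise to, respectively,
$$a\sim N\big(\beta_T,(1-\varepsilon)\sigma^2I/n\big),\qquad b\sim N\big(\beta_C,(1-\varepsilon)\sigma^2I/n\big).$$
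The least squares residual vectors are also independent noise. The protocol is therefore a randomized protocol on $(a,x)$ and $(b,y)$, where $x=\sqrt n\bar X_T$ and $y=\sqrt n\bar X_C$. Its random numbers are independent of these inputs and of $Z$. The variances in Theorem 4.4 are
$$pA_+=(1-\varepsilon)(s+2\sigma^2p/n),\qquad pA_-=(1-\varepsilon)d,\qquad Q_+=4n+2,\qquad Q_-=2.$$

We have
$$Z=\sqrt n(\bar e_T-\bar e_C)+\tfrac12\beta_+'(x-y)+\beta_-'\{\tfrac12(x+y)-\sqrt n\mu\}.$$
Let $\hat Z=E(Z\mid a,b,x,y)$. Normal conditioning gives
$$E(Z-\hat Z)^2\ge2\sigma^2+(1-\varepsilon)\delta\,\frac{n}{2n+1},$$
$$\hat Z=\frac{\gamma}{2}(a+b)'(x-y)+O_{L^2}(n^{-1/2}),\qquad \gamma=\frac{s}{s+2\sigma^2p/n}\to1.$$

Put $r=(B+\lceil\log_2(8m^2)\rceil)/p$ and $q=1/(2n+1)$. Then
$$2(N_02^r-\kappa)=\frac{2^r+1+q(2^r-1)}{A_+}+\frac{2^r-1+q(2^r+1)}{A_-}.$$
The terms in $q$ are relatively negligible, because
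$$q\,\frac{2^r+1}{2^r-1}\le q\Big(1+\frac{2p}{B\log2}\Big)\to0.$$
Theorem 4.4 therefore gives $E(\hat Z-U)^2\ge(1-\varepsilon)\Psi(r)-o(1)$.

Combine this with $E(Z-U)^2=E(Z-\hat Z)^2+E(\hat Z-U)^2$, (13) and (14):
$$\mathcal L_n\ge(1-\varepsilon)\Psi(B/p)-O(1/m)-o(1).$$
Let $n\to\infty$, then $m\to\infty$ and $\varepsilon\downarrow0$.

**Upper bound.** Work along an arbitrary sequence of populations in $\mathcal P$. Discarding one subject per group if necessary, assume $n$ is even. By affine equivariance, take $\mu=0$ and $\Sigma=I$ in the analysis. Fix $0<\varepsilon<1/2$, and use (3) with $r=(1-2\varepsilon)B/p$.

For isotropic sub-Gaussian vectors with $p/n\to0$, the sample covariance differs from $I$ by $O_P(\sqrt{p/n})$ in operator norm (Vershynin, 2018, Section 4.7). Its squared Frobenius error is consequently $O_P(p^2/n)$. This applies to both groups and their halves. Any convention may be used on the vanishing event that a matrix is singular.

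*Coding.* Again write $x=\sqrt n\bar X_T$ and $y=\sqrt n\bar X_C$. The sender knows the density $q_1$ of $N(x,t^2S_T)$. The recipient knows the density $q_0$ of $N(y,(t^2+2)S_C)$.

Use a public unit-rate Poisson process whose points have a location in $\mathbb R^p$, a positive height and a positive time. Give the points independent uniform labels of $\ell=\lceil(1-\varepsilon)B/2\rceil$ bits. The sender selects the earliest point under the graph of $q_1$ and transmits its label. Its location has density $q_1$, and we call it $\sqrt n z_T$. Its time is standard exponential.

Put $\ell_0=(1-3\varepsilon/2)B/2$. The recipient searches for the label among the points with time at most $B$ that lie under $2^{\ell_0}q_0$. The expected number of such points is $B2^{\ell_0}$. The probability of failing to identify the sender's point is at most
$$P\{\log_2(q_1/q_0)(\sqrt n z_T)>\ell_0\}+e^{-B}+B2^{\ell_0-\ell}. \tag{15}$$

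Write $\sqrt n z_T=x+tS_T^{1/2}g_T$, with $g_T$ standard normal and independent of the data. Put
$$\Delta=x-y,\qquad \Omega=S_T^{1/2}S_C^{-1}S_T^{1/2},\qquad I_0=\tfrac p2\log(1+2/t^2)=(1-2\varepsilon)\tfrac B2\log2.$$
Direct calculation gives
$$\log\frac{q_1}{q_0}=I_0+\frac{g_T'(\Omega-I)g_T-\log\det\Omega}{2}+\frac{\Delta'S_C^{-1}\Delta-2g_T'\Omega g_T+2t\Delta'S_C^{-1}S_T^{1/2}g_T}{2(t^2+2)}.$$

The second term is zero if $\Sigma$ is known. Otherwise it is
$$O_P(\|\Omega-I\|_F+\|\Omega-I\|_F^2)=O_P(1+p^2/n)=o_P(B).$$

For the third term, $E|\Delta|^2=2p$ and $\operatorname{Var}|\Delta|^2=O(p+p^2/n)$. Its numerator is therefore $o_P(p)+O_P((1+t)\sqrt p)$. Since $p/(t^2+2)\le I_0$, the term is $o_P(I_0)+O_P(\sqrt{I_0})=o_P(B)$.

Thus (15) tends to zero. Send $z_C$ in the same way, using an independent Poisson process.

*Precision.* Let $b_T=(\hat\beta_{T,1}+\hat\beta_{T,2})/2$ and $\eta_T=n^{-1}\sum_jX_{T,j}e_{T,j}$, and define $b_C,\eta_C$ similarly. The normal equations and covariance consistency give
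$$|\hat\beta_{T,i}-\beta_T|=O_P(\sqrt{p/n}),\qquad |b_T-\beta_T-\eta_T|=o_P(\sqrt{p/n}).$$
Also $E\eta_T=0$ and $E|\eta_T|^2\le\sigma^2p/n$. The same holds for the control group.

The slope $\hat\beta_{T,3-i}$ is independent of $\bar X_{T,i}$ and $\bar X_C$. Its error multiplied by either mean is thus $o_P(n^{-1/2})$. Substituting into (3),
$$\begin{aligned}\sqrt n(\hat\theta_T-\theta_T)={}&\sqrt n\bar e_T+\beta_T'\{(1-c_2)x+c_2y\}\\&+t\,b_T'(c_1S_T^{1/2}g_T+c_2S_C^{1/2}g_C)+o_P(1).\end{aligned}$$

The weights satisfy
$$\tfrac12(sw_0^2+st^2w_1^2+dt^2w_2^2)=\Psi(r)\le s/2. \tag{16}$$
In particular, $tw_1\le1$ and $tw_2\le\sqrt{s/d}$. We also have $p/n=O(d)$ and $|b_T-b_C|=O_P(\sqrt d)$. After subtracting the control expansion, these bounds allow us to substitute the slope expansions and replace $S_T,S_C$ by $I$. We obtain $\sqrt n(\hat\tau-\tau)=Y_n+o_P(1)$, where
$$\begin{aligned}Y_n={}&\sqrt n(\bar e_T-\bar e_C)+\tfrac12\beta_-'(x+y)+\tfrac12w_0\beta_+'(x-y)\\&-\tfrac12tw_1\beta_+'(g_T-g_C)+\tfrac12tw_2(\beta_-+\eta_T-\eta_C)'(g_T+g_C).\end{aligned}$$
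The five terms are centered and uncorrelated. Since $E|\beta_-+\eta_T-\eta_C|^2\le d$, equations (1) and (16) give
$$EY_n^2\le v_{\rm reg}+\Psi(r).$$

Apply Lemma 6.1 with fixed $m$. For large $n$, the total length is at most $B$ bits. The truncated error satisfies
$$|Z-U|\le|Y_n|+(1+Z^2)/m+\min\{|Z|+m,\,|o_P(1)|\}.$$
The last term tends to zero in $L^2$, since $EZ^4$ is bounded. By (13),
$$E(Z-U)^2\le v_{\rm reg}+\Psi(B/p)+s|\log(1-2\varepsilon)|+O(1/m)+o(1).$$
The sequence of populations was arbitrary, so this bound is uniform over $\mathcal P$. Letting $m\to\infty$ and $\varepsilon\downarrow0$ sufficiently slowly completes the proof. ∎

### Proof of Corollary 4.3

The ratio in the statement is comparable to $r/d$, where $r=B/p$.

If it diverges, then $p^2/n=o(B)$, so the upper bound applies whether or not $\Sigma$ is known. Moreover, $\Psi(r)\le d/(r\log2)\to0$.

If it is bounded along a subsequence, then $r$ and $(2^r-1)/d$ are bounded there. Hence $\Psi(r)$, and with it $\mathcal E(B)$, stays away from zero.

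If it tends to zero, then $\Psi(r)\to s/2$, while $\mathcal E(B)\le s/2$ always. ∎

## References

Braverman, M. and Rao, A. (2014). Information equals amortized communication. *IEEE Trans. Inform. Theory* 60.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.* 41.

Freedman, D. A. (2008). On regression adjustments to experimental data. *Adv. Appl. Math.* 40.

Geng, Y. and Nair, C. (2014). The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Trans. Inform. Theory* 60.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Kaspi, A. H. (1985). Two-way source coding with a fidelity criterion. *IEEE Trans. Inform. Theory* 31.

Kelley, A. and Wager, S. (2026). Higher order asymptotics of regression adjustment estimators for causal inference. arXiv:2610.32023.

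Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Lieb, E. H. (1990). Gaussian kernels have only Gaussian maximizers. *Invent. Math.* 102.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann. Appl. Stat.* 7.

Ma, N. and Ishwar, P. (2011). Some results on distributed source coding for interactive function computation. *IEEE Trans. Inform. Theory* 57.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Ordentlich, O. and Polyanskiy, Y. (2024). Optimal quantization for matrix multiplication. arXiv:2410.13780.

Pitkin, E., Berk, R., Brown, L., Buja, A., George, E., Zhang, K. and Zhao, L. (2013). Improved precision in estimating average treatment effects. arXiv:1311.0291.

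Tan, J. Y. and Han, G. (2026). Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124.

Tsiatis, A. A., Davidian, M., Zhang, M. and Lu, X. (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach. *Stat. Med.* 27.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci.* 113.

Wyner, A. D. and Ziv, J. (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory* 22.

Xiong, R., Koenecke, A., Powell, M., Shen, Z., Vogelstein, J. T. and Athey, S. (2023). Federated causal inference in heterogeneous observational data. *Stat. Med.* 42.

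Yang, L. and Tsiatis, A. A. (2001). Efficiency study of estimators for a treatment effect in a pretest-posttest trial. *Amer. Statist.* 55.

Zhang, Y., Duchi, J., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.
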